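# Any Wide ReLU Network is Narrow

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every ReLU network with rational weights can be converted, in polynomial time, into a narrow network of polynomial depth that computes exactly the same function at every real input. With $d$ inputs and one output, the first hidden layer has $2d$ neurons, which is optimal, and every other layer has $d+O(1)$. The exact construction of Vardi, Yehudai and Shamir is exponential in the original depth, and they asked whether it can be improved. For arbitrary real weights we obtain width $O(d)$ and, when $d$ is fixed, quasi-polynomial depth.

## 1 Introduction

Removing layers from a ReLU network can cost exponentially many neurons (Telgarsky, 2016). We study the cost of removing width, when the function must be preserved exactly on all of $\mathbb R^d$.

The paper has three parts:

1. A proof that every network with rational weights, which includes floating-point weights, equals a network of polynomial depth and essentially minimal width (Section 3);
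2. A polynomial-time algorithm that writes down this network (Section 4); and
3. A construction for real weights, which turns $s$ neurons in $L$ layers into a network of width $O(d)$ and depth $s^{O(d+\log L)}$ (Section 5).

Lu et al. (2017) asked whether narrow networks can simulate wide ones at polynomial cost. Vardi et al. (2022) showed that they can do so approximately, with high probability over the input. For exact representation of a network of width $n$, they gave width $2d+2$ and depth of order $(2n)^L$, and asked for a more efficient construction or a lower bound excluding one. The earlier exact construction of Hanin (2019) has width $d+3$ on a cube, but its depth grows with the number of affine pieces. We know of no previous exact bound that is subexponential in $L$.

Our starting point is the work of Villani and Schoots (2023) on the opposite conversion. Their shallow network carries the input forward, identifies its linear region, and selects the local linear model with a gate of infinite weight. The weight is infinite because an input may be arbitrarily close to the boundary of a region. This design never stores the hidden activations, so it suits narrow networks. We run it sequentially, and make a finite weight suffice by moving the input away from the boundaries, inside its own region, while recording the change in the output.

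Two further ideas are borrowed. Storing many bits in one neuron is the bit extraction technique of Bartlett et al. (1998), also used by Vardi et al. (2022). Treating a real vector one scale at a time, losing a dimension at each scale, goes back to Meyer auf der Heide (1984) and Frank and Tardos (1987). Their procedures branch on exact comparisons, whereas each of our steps must be continuous.

## 2 Background

Write $\sigma(r)=\max\{r,0\}$ and $\|\cdot\|$ for the $\ell_1$ norm. For $\lambda\ge0$, the function $\operatorname{clip}_\lambda(r)=\sigma(r+\lambda)-\sigma(r-\lambda)-\lambda$ returns the point of $[-\lambda,\lambda]$ nearest to $r$. Square brackets around a statement denote its truth value.

**Definition 1 (ReLU network).** A network $\mathcal N:\mathbb R^d\to\mathbb R^m$ of *depth* $L$ is a composition of $L+1$ affine maps, with $\sigma$ applied coordinatewise between consecutive maps. Its *width* is the size of its largest hidden layer.

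For an input $z\in\mathbb R^d$, put $x=(z,1)\in\mathbb R^D$ with $D=d+1$. Number the hidden neurons $1,\dots,s$ layer by layer, and the outputs $s+1,\dots,s+m$. The pre-activations and outputs satisfy

$$h_i(x)=g_ix+\sum_{j<i,\ j\le s}w_{ij}\,\sigma(h_j(x)),\tag{1}$$

where the linear forms $g_i$ contain the input weights and the biases. We use (1) to define $h_i$ on all of $\mathbb R^D$.

> **Example 1.** Let $f(x)=\sigma(x_1-x_2)+\sigma(x_2)$ and $x=(1+\eta,1)$, with $\eta\neq0$ tiny. No continuous function turns the sign of $\eta$ into a bit of size one. However, without knowing this sign we can subtract $(1-|\eta|)(1,1)$ and obtain
> $$x'=(\eta+|\eta|,\ |\eta|),\qquad f(x)=f(x')+1-|\eta|.$$
> The point $x'$ lies in the same region as $x$, and both pre-activations at $x'$ have modulus at least $\|x'\|/3$. Their signs can now be read, in units of $\|x'\|$, with finite weights.

We need the local linear models of a network (see Sudjianto et al., 2020) in a form that allows undecided neurons.

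**Definition 2 (Partial pattern).** A *partial pattern* is a vector $\zeta\in\{-1,0,1\}^s$. Its linear forms are

$$a_i^\zeta=g_i+\sum_{j<i,\ \zeta_j=1}w_{ij}\,a_j^\zeta\qquad(1\le i\le s+m).$$

Thus $a_i^\zeta$ depends only on the entries $\zeta_j$ with $j<i$. Let $V_\zeta$ be the span of the forms $a_i^\zeta$ with $\zeta_i=0$, let $E_\zeta\subseteq\mathbb R^D$ be their common kernel, and put

$$\rho_\zeta(x)=\sum_{\zeta_i=0}|a_i^\zeta x|.$$

Let $p_{ij}^\zeta$ be the sum, over paths from $j$ to $i$ with $\zeta=1$ at all interior vertices, of the product of the weights on the path. We say that $\zeta'$ *extends* $\zeta$ if $\zeta'_j=\zeta_j$ whenever $\zeta_j\ne0$. It extends $\zeta$ *below $i$* if this holds for $j<i$.

For $P\in\{-1,1\}^s$, define the region

$$\omega_P=\{x\in\mathbb R^D:\ P_i\,a_i^Px\ge0\text{ for all }i\le s\}.$$

These cones cover $\mathbb R^D$. By induction on $i$, we have $h_i=a_i^P$ on $\omega_P$.

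**Lemma 1.** *Suppose $\zeta'$ extends $\zeta$ below $i$, and let $J=\{j<i:\zeta_j=0,\ \zeta_j'=1\}$. Then*

$$a_i^{\zeta'}-a_i^\zeta=\sum_{j\in J}p_{ij}^{\zeta'}a_j^\zeta=\sum_{j\in J}p_{ij}^{\zeta}a_j^{\zeta'}.\tag{2}$$

*Consequently, if $H$ bounds all $|p_{ij}^P|$ and $x\in\omega_P$, the following hold.*

*(i) If $P$ extends $\zeta$ below $i$, then $|h_i(x)-a_i^\zeta x|\le H\sum_{j<i,\ \zeta_j=0}|a_j^\zeta x|$.*

*(ii) If $P$ extends $\zeta$, then the forms $a_i^P$ with $\zeta_i=0$ span $V_\zeta$, and $a_i^P=a_i^\zeta$ on $E_\zeta$ for all $i\le s+m$.*

*Proof.* The form $a_i^{\zeta'}$ is a sum over the paths that end at $i$ and have $\zeta'=1$ at all earlier vertices. A path starting at $l$ contributes its weight times $g_l$. The paths that avoid $J$ sum to $a_i^\zeta$. Splitting each remaining path at its first vertex in $J$ gives the first sum in (2), and splitting at its last gives the second.

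Take $\zeta'=P$ in the first sum. This gives (i) and the agreement on $E_\zeta$. It also shows that the two families of forms indexed by $\{i:\zeta_i=0\}$ differ by a unitriangular transformation, so they have the same span. ∎

## 3 Finding a Narrow Network for a Given Rational Network

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal N:\mathbb R^d\to\mathbb R^m$ be a ReLU network with rational parameters and binary encoding length $N$. In time polynomial in $N$ one can compute a ReLU network $\mathcal S$, with rational parameters and depth polynomial in $N$, such that*

$$\mathcal S(z)=\mathcal N(z)\qquad\text{for all }z\in\mathbb R^d.$$

*The first hidden layer of $\mathcal S$ has $2d$ neurons, and the others have at most $d+m+C$. If equality is required only on a bounded set, width $d+m+C$ suffices in every layer, with the same bound on the depth.*

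*Proof.* We keep a point $x\in\mathbb R^D$ and an accumulator $y\in\mathbb R^m$, starting from $x=(z,1)$ and $y=0$. Each of $D+1$ rounds moves $x$ inside its region and lowers the rank of the neurons that nearly vanish at $x$. At the end $x=0$, and $y$ is the output. Here we define the rounds and prove them correct. Section 4 realises them as layers.

**Integer data.** Let $Q$ be the product of the denominators of the parameters. Replacing $h_i$ by $Q^ih_i$ makes all coefficients in (1) integers of polynomial length. The output layer of $\mathcal S$ undoes this scaling.

Given $\zeta$, we can compute the forms $a_i^\zeta$ and the number $\dim V_\zeta$ in polynomial time, together with the following data.

- An integer basis $v_1,\dots,v_e$ of $E_\zeta$, and integer forms $c_1,\dots,c_e$ with $c_jv_l=[j=l]$. To find them, let $A$ have rows $a_i^\zeta$ for $\zeta_i=0$. The Hermite normal form algorithm gives, in polynomial time, a unimodular $U$ with $AU=(B\ \ 0)$ and $B$ of full column rank (Kannan and Bachem, 1979; Schrijver, 1986). Take the last $e$ columns of $U$ and the last $e$ rows of $U^{-1}$.
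- An integer vector $v_0\in E_\zeta$ with $\zeta_i\,a_i^\zeta v_0\ge1$ whenever $\zeta_i\neq0$. To find it, solve this linear program and clear denominators. If it is infeasible, put $v_0=0$.

The map $\pi x=\sum_{j\ge1}(c_jx)v_j$ is a projection onto $E_\zeta$. Choose $H=2^{\operatorname{poly}(N)}\ge\max\{s,4\}$ so that, for all partial patterns:

- **(H1)** The numbers $|p_{ij}^\zeta|$, $\|a_i^\zeta\|_\infty$, $\|c_j\|_\infty$ and $\sum_{j\ge0}\|v_j\|$ are at most $H$.
- **(H2)** If $a_i^\zeta$ lies in the span of some forms $a_j^{\zeta'}$, it is a combination of them whose coefficients have $\ell_1$ norm at most $H$.
- **(H3)** $\|x-\pi x\|\le H\rho_\zeta(x)$ for all $x$.

Cramer's rule gives (H2). It also gives (H3), because each coordinate of $x-\pi x$ is an integer form of polynomial length that vanishes on $E_\zeta$, and so lies in $V_\zeta$.

**The invariant.** Fix $P$ with $(z,1)\in\omega_P$. This pattern is used only in the analysis. Let $A^\zeta$ be the matrix with rows $a^\zeta_{s+1},\dots,a^\zeta_{s+m}$, and put $\delta_k=(8H^{10})^{k-D}$. The rounds are numbered $k=D,D-1,\dots,0$. We claim that before round $k$:

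- **(I1)** $x\in\omega_P$ and $y+A^Px=\mathcal N(z)$.
- **(I2)** Either $x=0$, or the family $\{a_i^P:\ i\le s,\ |h_i(x)|<\delta_k\|x\|\}$ has rank at most $k$.

Both statements hold initially. After round $0$, the case $k=-1$ of the claim gives $x=0$ and $y=\mathcal N(z)$.

**One round.** Put $u=\|x\|$, $\theta=\delta_k/4$ and $\varepsilon=\theta/(2H^2)$. Note that $\delta_{k-1}=\varepsilon/H^8$.

First we *scan* the network. For $i=1,\dots,s$, compute $t_i=a_i^\zeta x$ from the entries of $\zeta$ found so far, and set

$$\zeta_i=0\ \text{ if }|t_i|\le\theta u,\qquad \zeta_i=\operatorname{sign}t_i\ \text{ if }|t_i|\ge2\theta u.$$

If some $|t_i|$ lies in $[\theta u,2\theta u]$, the scan *fails*, and the round leaves $x$ and $y$ unchanged. This includes the case $x=0$. Otherwise put

$$\rho=\rho_\zeta(x),\qquad \mu=\min_i\operatorname{dist}\big(|t_i|,[\theta u,2\theta u]\big),$$

$$\lambda=[\dim V_\zeta=k]\cdot\frac H\varepsilon\min\{\varepsilon u,\ \sigma(2\varepsilon u-\rho),\ \mu\},\qquad \tau=H^2\min\Big\{\lambda,\frac{H\rho}\varepsilon\Big\},\tag{3}$$

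and replace $(x,y)$ by

$$x'=x-\sum_{j\ge1}\operatorname{clip}_\lambda(c_jx)\,v_j+\tau v_0,\qquad y'=y+A^\zeta(x-x').\tag{4}$$

Call the round *active* if the scan succeeds, $\dim V_\zeta=k$ and $\rho<2\varepsilon u$. A round that is not active changes nothing.

**Inactive rounds.** Suppose that $x$ does not already satisfy (I2) for $k-1$. We show that the round is active.

By assumption $x\neq0$, and the forms $a_i^P$ with $|h_i(x)|<\delta_{k-1}u$ span a space $V$ of dimension $k$. By (I2), the forms indexed by the larger set $S=\{i\le s:|h_i(x)|<\delta_ku\}$ span the same space. Let $\zeta^*$ be $P$ with its entries in $S$ replaced by zero. Lemma 1(ii) gives $V_{\zeta^*}=V$, so (H2) gives

$$\rho_{\zeta^*}(x)\le sH\delta_{k-1}u<\varepsilon u.$$

For $i\notin S$ we have $|h_i(x)|\ge4\theta u$. By Lemma 1(i), the number $a_i^{\zeta^*}x$ then has sign $P_i$ and modulus at least $3\theta u$. By induction on $i$, the scan succeeds and returns $\zeta^*$, so the round is active. Hence inactive rounds preserve the claim.

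**Active rounds.** Let $S=\{i:\zeta_i=0\}$. We have $H^2\rho<\theta u$. If $P$ extends $\zeta$ below $i$, Lemma 1(i) gives

$$|h_i(x)-t_i|\le H\rho<\theta u.\tag{5}$$

For $i\notin S$ we have $|t_i|>2\theta u$, so (5) forces $\zeta_i=P_i$. By induction, $P$ extends $\zeta$ and (5) holds for all $i\le s$.

For $i\in S$, (5) gives $|h_i(x)|<\delta_ku$. By Lemma 1(ii), these forms $a_i^P$ span $V_\zeta$, which has dimension $k$. For $i\notin S$ we have $|h_i(x)|>\theta u>H\rho$, so $a_i^P\notin V_\zeta$ by (H2). Now (I2) and (5) imply

$$|h_i(x)|\ge4\theta u,\qquad |t_i|\ge3\theta u\qquad(i\notin S).\tag{6}$$

This has two consequences. First, $\mu\ge\theta u-\rho\ge\varepsilon u$, so $\mu$ can be dropped from (3). Second, (H1) and (H3) give $\zeta_ia_i^\zeta\pi x\ge3\theta u-H^2\rho>0$ for $i\notin S$. The linear program defining $v_0$ is therefore feasible, and Lemma 1(ii) gives $P_ia_i^Pv_0\ge1$ for $i\notin S$.

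Since $x'-x\in E_\zeta$, Lemma 1(ii) also gives

$$y'+A^Px'=y+A^Px,\qquad \rho_\zeta(x')=\rho,\qquad a_i^Px'=a_i^Px\quad(i\in S).\tag{7}$$

We next prove

$$P_ia_i^Px'\ge\rho\quad(i\notin S),\qquad\|x'\|\le H^5\rho/\varepsilon.\tag{8}$$

*Case $\rho\ge\varepsilon u$.* Here $\lambda\le Hu$ and $\tau=H^2\lambda$. By (6) and (H1), for $i\notin S$,

$$P_ia_i^Px'\ge4\theta u-H^2\lambda+\tau=4\theta u\ge\rho.$$

Also $\|x'\|\le u+H\lambda+H\tau\le H^5u\le H^5\rho/\varepsilon$.

*Case $\rho<\varepsilon u$.* Here $\lambda=Hu$, so no term of (4) is clipped, and $\tau=H^3\rho/\varepsilon$. Thus $x'=(x-\pi x)+\tau v_0$. By (H3), for $i\notin S$,

$$P_ia_i^Px'\ge\tau-H^2\rho\ge\rho.$$

Also $\|x'\|\le H\rho+H\tau\le H^5\rho/\varepsilon$.

Together, (7) and (8) give (I1) for $(x',y')$. If $\rho=0$, then $x'=0$ and (I2) holds. Suppose $\rho>0$, and let $J=\{i\le s:|h_i(x')|<\delta_{k-1}\|x'\|\}$. By (8), $\delta_{k-1}\|x'\|\le\rho/H^3$, and hence $J\subseteq S$. If the forms $a_i^P$ with $i\in J$ spanned $V_\zeta$, then (H2) would give

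$$\rho=\rho_\zeta(x')\le sH\cdot\rho/H^3<\rho.$$

So their rank is at most $k-1$, which is (I2) for the next round. This proves the claim.

By Proposition 1 below, the rounds are computed by a program of polynomial length with $d+m+O(1)$ registers. Lemma 2 turns this program into $\mathcal S$. ∎

The width cannot be lowered by more than an additive constant when $m=1$. The counting step in the next proof is the one used by Puthawala et al. (2022) for injective layers.

**Corollary 1.** *For $d>C$, every rational network $\mathbb R^d\to\mathbb R$ equals a network of width $2d$ and polynomial depth. For every $d$, some rational network $\mathbb R^d\to\mathbb R$ requires width at least $2d$ on $\mathbb R^d$, and at least $d$ on $[-1,1]^d$, at any depth.*

*Proof.* The first statement is Theorem 1 with $m=1$.

For the second, let $f(z)=\max_{q\in F}q\cdot z$, where $F\subset\mathbb Q^d$ is finite. This function is a rational network. As $F$ tends to the Euclidean unit sphere in Hausdorff distance, $\nabla f(z)$ tends to $z/\|z\|_2$, uniformly where it exists. So we can fix $F$ such that, for every $v\ne0$, the fraction of directions with $\nabla f\perp v$ is less than $2^{-2d}$. In particular the gradients span $\mathbb R^d$, so the first layer needs $d$ neurons even on the cube.

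Suppose a network $\mathcal S$ with at most $2d-1$ first-layer neurons equals $f$ on $\mathbb R^d$. Passing to $\lim_{r\to\infty}\mathcal S(rz)/r$ removes its biases and preserves $f$. The first layer then has at most $2^{2d-1}$ open chambers, so one of them contains a fraction at least $2^{1-2d}$ of all directions. On this chamber or its negative, at most $d-1$ first-layer neurons are active. All gradients there lie in the span of their weight vectors, contradicting the choice of $F$. ∎

**Corollary 2.** *Theorem 1 holds for every finite acyclic computation graph built from rational affine maps and maxima. This includes residual, convolutional and max-pooling ReLU networks.*

*Proof.* The identities $r=\sigma(r)-\sigma(-r)$ and $\max\{r,r'\}=r'+\sigma(r-r')$ put such a graph in the form (1) with polynomial overhead. The proof of Theorem 1 uses only this form. ∎

## 4 Implementation

A round combines real arithmetic on $x$ with a discrete computation on $\zeta$. We keep the whole discrete computation in one neuron.

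### 4.1 Correspondence between Programs and Narrow Networks

**Definition 3 (Program).** A *program* is a fixed sequence of instructions acting on real registers, which initially hold $(z,1,0,\dots,0)$. An instruction replaces one register $r$ either by a linear combination of the registers or by $\sigma(r)$.

Absolute values, minima, maxima and clipping take $O(1)$ instructions and scratch registers.

**Lemma 2.** *The final contents of a program with $R$ registers and $T$ instructions are computed by a network of depth $T+1$. Its first hidden layer has $2d$ neurons, and the others have $R+1$. On a bounded domain the first layer can be omitted. For rational programs the conversion takes polynomial time.* **(Proof in the Appendix.)**

**Definition 4 (Memory).** Suppose one register holds $u>0$. A *memory of $M$ bits at scale $u$* is a register holding $u\sum_{j<M}2^jb_j$, with $b_j\in\{0,1\}$. Outside the memory, a bit $b$ is represented by $\beta=ub$.

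We use the gate of Villani and Schoots (2023), with a finite constant $K$ in place of their infinite weight:

$$\operatorname{gate}(r,\beta)=\sigma\big(r-K(u-\beta)\big)-\sigma\big(-r-K(u-\beta)\big).\tag{9}$$

**Lemma 3.** *Given a memory of $M$ bits at scale $u$, each of the following takes $O(M^2)$ instructions and $O(1)$ scratch registers.*

*(i) Reading a bit, writing a bit to an unused position, or evaluating a Boolean circuit whose gates are assigned unused positions.*

*(ii) Multiplying a register $r$ with $|r|\le Ku$ by a stored bit or stored integer. If $r=0$, the result is $0$ whatever real number the memory register holds.*

*(iii) Computing the bits $[t\ge2\theta u]$ and $[t\le-2\theta u]$, for a constant $\theta>0$, provided that $|t|\notin(\theta u,2\theta u)$.* **(Proof in the Appendix.)**

### 4.2 Algorithm

All loops below are unrolled. The lists $v_1,\dots,v_e$ and $c_1,\dots,c_e$ are padded with zeros to length $D$, and $K=H^5$.

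> **Algorithm 1: Round $k$**
>
> 1. Set $u\leftarrow\|x\|$ and $\rho\leftarrow0$, and clear the memory.
> 2. For $i=1,\dots,s$:
>    - compute $a_i^\zeta$ in the memory, and set $t\leftarrow a_i^\zeta x$;
>    - let $\mu$ be the running minimum of $\sigma(\theta u-|t|)+\sigma(|t|-2\theta u)$;
>    - compute and store $\zeta_i$, and add $\big|[\zeta_i=0]\,t\big|$ to $\rho$.
> 3. Compute $[\dim V_\zeta=k]$ and all $c_j$, $v_j$ and $A^\zeta v_j$ in the memory.
> 4. Compute $\lambda$ and $\tau$ by (3).
> 5. For $j=1,\dots,D$: set $r\leftarrow\operatorname{clip}_\lambda(c_jx)$, then $x\leftarrow x-rv_j$ and $y\leftarrow y+rA^\zeta v_j$.
> 6. Set $x\leftarrow x+\tau v_0$ and $y\leftarrow y-\tau A^\zeta v_0$.

**Proposition 1.** *Algorithm 1 computes round $k$ at every $(x,y)$. It uses $d+m+O(1)$ registers and can be written down in time polynomial in $N$.*

*Proof.* Each computation in the memory is a polynomial-time function of $\zeta$ and the network. It therefore has a Boolean circuit of polynomial size, constructible in polynomial time. All constants have polynomial length. Inner products and vector updates are done one coordinate at a time by Lemma 3(ii). So the program has polynomial length and uses $O(1)$ registers besides $x$ and $y$.

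Suppose the scan succeeds. Then all bits are exact by Lemma 3(iii). The gated values are $t$, the coordinates of $x$, the factor multiplying the bit in (3), $r$ and $\tau$. By (H1), all of them have modulus at most $H^5u$, so all products are exact. Since $c_jv_l=0$ for distinct $j,l\ge1$, earlier updates in step 5 do not change $c_jx$. The result is (4).

Suppose $u>0$ and the scan fails. The computation is exact up to the first $i$ with $|t_i|\in[\theta u,2\theta u]$. At that point $\mu$ becomes $0$. The memory may then be corrupted, but $\mu$ remains $0$, since it is a minimum of nonnegative numbers, and $\rho$ remains nonnegative. By the last statement of Lemma 3(ii), $\lambda=0$. Hence $\tau=0$, every $r$ is $0$, and steps 5 and 6 change nothing. If $u=0$, the minimum in (3) is again $0$, with the same effect. ∎

## 5 Real Weights

For real weights, the local linear models do not fit in a memory and integer projections are unavailable. We therefore leave $x$ in place and keep one memory for each scale.

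**Theorem 2.** *Let $\mathcal N:\mathbb R^d\to\mathbb R^m$ have real parameters, depth $L$ and $s\ge2$ hidden neurons.*

*(a) On $\mathbb R^d$, it equals a network of width $m+O(d)$ and depth $m\,s^{O(d+\log L)}$.*

*(b) For any weight matrices and almost all biases, on each bounded set it equals a network of width $m+O(d)$ and depth $m\,s^{O(\log 2L)}$.*

*The implied constants are absolute.*

*Proof.* We compute the outputs one at a time, so assume $m=1$ and write $o=s+1$. By Lemma 2 it suffices to give a program. Fix $P$ with $x=(z,1)\in\omega_P$.

Choose $H\ge1$ that bounds all $|p_{ij}^\zeta|$ and satisfies $\rho_\zeta\le H\rho_{\zeta'}$ whenever $V_\zeta=V_{\zeta'}$. This is possible because there are finitely many patterns, and seminorms on $\mathbb R^D$ with the same kernel are equivalent.

**Multiplying by a path sum.** We use the following theorem of Ben-Or and Cleve (1992). If $\varphi$ is a formula of depth $\Delta$ with binary sums and products, then the update $r_1\leftarrow r_1+\varphi r_2$ on three registers is a composition of at most $4^\Delta$ updates $r_a\leftarrow r_a\pm\ell r_b$, each with $\ell$ a leaf of $\varphi$.

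Put $W=(w_{ij})$ and $Z=\operatorname{diag}([\zeta_j=1])$. Then $p_{ij}^\zeta$ is an entry of $\sum_{q\le L}W(ZW)^q$. Repeated halving gives a formula for it of depth $O(\log s\cdot\log2L)$, whose leaves are real constants and bits. We apply the bits by (9). If $\zeta$ is stored at scale $u$, we can thus multiply any $r$ with $|r|=O(u)$ by $p_{ij}^\zeta$, using $O(1)$ registers and $\Gamma=s^{O(\log2L)}$ instructions. All intermediate values are bounded multiples of $r$, so a finite $K$ suffices.

**The stack.** Let $\zeta^0=0,\zeta^1,\dots,\zeta^k$ be partial patterns, each extending the previous one, and put $u_l=\rho_{\zeta^l}(x)$. They form a *valid stack* if:

- $P$ extends $\zeta^k$, and $\dim V_{\zeta^k}\le D-k$;
- for each $l<k$, we have $u_l>0$ and $u_{l+1}\le u_l$, and a memory at scale $u_l$ holds $\zeta^l$ and $\zeta^{l+1}$.

Define subroutines by $\operatorname{Val}_0(i)=g_ix$ and

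$$\operatorname{Val}_{l+1}(i)=\operatorname{Val}_l(i)+\sum_{j<i}[\zeta_j^l=0,\ \zeta_j^{l+1}=1]\;p_{ij}^{\zeta^{l+1}}\operatorname{clip}_{u_l}\big(\operatorname{Val}_l(j)\big).$$

Clipping makes the gates at scale $u_l$ exact, and does not alter the terms with $\zeta_j^l=0$. By (2), $\operatorname{Val}_l(i)=a_i^{\zeta^l}x$.

**The remainder.** We construct a subroutine $\operatorname{Rem}_k$ that, on a valid stack, returns

$$R_k=h_o(x)-a_o^{\zeta^k}x.$$

Then $\mathcal N(z)=g_ox+R_0$. Lemma 1(i) gives $|R_k|\le Hu_k$, so $\operatorname{Rem}_D$ can return $0$.

For $k<D$, first compute $u=u_k$. This is immediate for $k=0$. For $k>0$, clip each $\operatorname{Val}_k(j)$ at $u_{k-1}$, gate it by $[\zeta_j^k=0]$, and sum the absolute values.

For a threshold $\theta$, put $\gamma=\theta/(2sH)$ and $\eta=\gamma/(1+H)^s$. Fix $s+1$ thresholds $\theta\le1/(4H)$ whose intervals $[\eta,4\theta]$ are disjoint. For each of them, do the following.

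1. Copy $\zeta^k$ to a cleared memory at scale $u$, rescaling each bit by $\beta\mapsto\min\{\beta,u\}$.
2. Scan as in Section 3 to fill in the zero entries of $\zeta^k$, producing $\zeta^{k+1}$. At step $i$, test $t_i=[\zeta_i^k=0]\operatorname{clip}_u(\operatorname{Val}_{k+1}(i))$. This value uses only earlier entries of $\zeta^{k+1}$.
3. During the scan, accumulate the penalty $\Pi=\sum_i\sigma\big(\min\{|t_i|-\gamma u,\ 3\theta u-|t_i|\}\big)$.
4. Form the candidate
$$\operatorname{clip}_{Hu}\big(\operatorname{Val}_{k+1}(o)-\operatorname{Val}_k(o)+\operatorname{Rem}_{k+1}\big)-\frac{2H}\gamma\,\Pi.$$

Return the running maximum of the candidates. If $u=0$, every candidate equals $0=R_k$. Assume from now on that $u>0$.

**No candidate exceeds $R_k$.** If $\Pi>\gamma u$, the candidate is at most $-Hu\le R_k$, whatever the inner calls return.

If $\Pi\le\gamma u$, every $|t_i|$ is at most $2\gamma u\le\theta u$ or at least $2\theta u$. By induction on $i$, all tests are exact. In the same induction, the error in Lemma 1(i) is at most $2sH\gamma u=\theta u$, so $P$ extends $\zeta^{k+1}$. Moreover $u_{k+1}\le2s\gamma u<u/H$. By (2) we have $V_{\zeta^{k+1}}\subseteq V_{\zeta^k}$, and the choice of $H$ excludes equality. The longer stack is therefore valid, and the candidate equals $R_k-2H\Pi/\gamma$.

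**Some candidate equals $R_k$.** One of the $s+1$ intervals $[\eta u,4\theta u]$ contains none of the $s$ numbers $|h_i(x)|$. Take that threshold. We show by induction that $P$ extends the entries found through step $i$, that no penalty has been incurred, and that

$$T_i:=\sum_{j\le i,\ \zeta_j^{k+1}=0}|t_j|\le\big((1+H)^i-1\big)\eta u\le\gamma u.$$

If $\zeta_i^k\ne0$, then $t_i=0$ and nothing changes. Otherwise we apply Lemma 1(i). If $|h_i(x)|<\eta u$, then $|t_i|\le\eta u+HT_{i-1}$, which gives the bound on $T_i$ and leaves the entry zero. If $|h_i(x)|>4\theta u$, then $t_i$ has sign $P_i$ and $|t_i|\ge4\theta u-H\gamma u\ge3\theta u$. Hence $\Pi=0$, and this candidate is $R_k$.

**Cost.** Each level of each recursion has $O(1)$ registers of its own and does not overwrite those of its callers. Each recursion has at most $D$ levels and makes $s^{O(1)}$ calls per level. The program thus has $O(d)$ registers and length $s^{O(d)}\Gamma$. This proves (a).

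**Generic biases.** Fix a full pattern and $d+1$ hidden neurons, and view their forms as affine functions of $z$. The linear parts do not depend on the biases. The vector of constant terms is a surjective linear function of the biases, by triangularity. A common zero requires this vector to lie in a fixed subspace of dimension at most $d$.

So for almost all biases none of these finitely many systems has a solution. An inconsistent linear system has residual bounded away from zero. Hence there is $\kappa>0$ such that, at every input, at most $d$ hidden neurons have $|h_i|<\kappa$.

On a bounded set, choose the thresholds so small that $2\theta u_0<\kappa$. When $k=0$, $u_0>0$ and $\Pi\le\gamma u_0$, every $i$ in $S=\{i:\zeta_i^1=0\}$ has $|h_i(x)|\le2\theta u_0$. Thus $|S|\le d$. The second sum in (2) gives

$$h_i(x)=\operatorname{Val}_1(i)+\sum_{j\in S,\ j<i}p_{ij}^{\zeta^1}\sigma(h_j(x)).$$

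Replace $\operatorname{Rem}_1$ by a direct evaluation of this formula for $i=1,\dots,s,o$, returning the last sum. Keep $\sigma(h_j)$ in an extra register $l$ when $j$ is the $l$-th element of $S$. These registers are read and written through gates at scale $u_0$, controlled by Boolean functions of $\zeta^1$. This takes $O(d)$ registers and $s^{O(1)}\Gamma$ instructions, which proves (b). ∎

**Corollary 3.** *Suppose that for some fixed $d$ there is no constant width at which all real networks $\mathbb R^d\to\mathbb R$ have exact representations of depth polynomial in $s$. Then iterated matrix multiplication has no polynomial-size arithmetic formulas over $\mathbb R$.*

*Proof.* Formulas of polynomial size can be rebalanced to logarithmic depth (Brent, 1974). If iterated matrix multiplication had such formulas, the proof above would give $\Gamma=s^{O(1)}$ and depth $s^{O(d)}$. ∎

## 6 Discussion

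For networks with rational parameters, additional width gives at most a polynomial advantage, even for exact computation on an unbounded domain. This answers the question of Vardi et al. (2022) for such networks, and does so at the optimal width for one output and all large $d$. A narrow network needs to retain only a point of the input's region, an accumulator, and a bounded number of working neurons.

### 6.1 Limitations

The depth in Theorem 1 depends on the bit length of the parameters as well as on their number. For arbitrary real parameters we do not obtain a polynomial bound, and Theorem 2(a) is exponential in $d$. By Corollary 3, excluding a polynomial bound in fixed dimension, at every constant width, would resolve a longstanding problem in algebraic complexity.

We have not optimised $C$ or the degree of the polynomial. The constructed networks have large weights and rely on exact arithmetic, so the results concern expressive power and give no guarantee of numerical stability or trainability.

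## Appendix

### Proofs of the Lemmas in Section 4

*Proof of Lemma 2.* For each linear instruction, take the larger of $1$ and the $\ell_1$ norm of its coefficients. Let $\Lambda$ be the product of these numbers. Every register always has modulus at most $U=\Lambda(1+\|z\|)$.

We arrange that $U$ and the register contents after $t$ instructions are affine functions of the outputs of layer $t+1$. For $t=0$, use the layer $(\sigma(z),\sigma(-z))$. Each later layer has one neuron $\sigma(U)=U$ and one neuron per register. If the instruction rectifies a register $r$, that register's neuron is $\sigma(r)$. Every other new register value $r$ is affine in the previous layer, and its neuron is $\sigma(r+U)=r+U$. This maintains the arrangement.

On a bounded domain, take $U$ to be a large constant, so that the first layer is unnecessary. For a rational program, the encoding length of $\Lambda$ is polynomial in that of the program. ∎

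*Proof of Lemma 3.* (i) Copy the memory to a scratch register $r$. If $r=un$ for an integer $0\le n<2^{j+1}$, then

$$\beta=\sigma\big(r-(2^j-1)u\big)-\sigma\big(r-2^ju\big)$$

is $u$ times bit $j$ of $n$. Subtract $2^j\beta$ from $r$ and continue downwards. Starting at $j=M-1$, this reads any bit in $O(M)$ instructions.

To write $\beta$ to an unused position $j$, add $2^j\beta$ to the memory. The NAND of two bits is $u-\sigma(\beta+\beta'-u)$. A circuit is evaluated by reading the inputs of each gate and writing its value.

(ii) If $|r|\le Ku$, then (9) equals $r$ for $\beta=u$ and $0$ for $\beta=0$. Store an integer as the difference of two nonnegative binary numbers, and accumulate the terms $\pm2^j\operatorname{gate}(r,\beta_j)$. If $r=0$, the two terms of (9) cancel for every real $\beta$ and $u$.

(iii) The expression $\theta^{-1}\big(\sigma(t-\theta u)-\sigma(t-2\theta u)\big)$ equals $0$ for $t\le\theta u$ and $u$ for $t\ge2\theta u$. Apply it to $t$ and to $-t$. ∎
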